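# Facets and sequence-independent lifting for mixed-integer programmes with fixed charges on sets of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Souli derived valid inequalities for mixed 0-1 programmes with fixed charges on sets of variables. For nested sets, we determine all facets that meet the face on which every charge is paid. We then prove that lifting these facets with respect to disjoint sets outside their support is sequence independent, although the lifting function need not be superadditive. When descendants are lifted before their ancestors, the resulting facets can be computed in polynomial time. This extends the lifted flow cover inequalities of the fixed-charge polytope to arbitrary nested families. For general sets, we show that lifting and facet recognition are $\mathcal{NP}$-hard, and that every positive rational occurs as a lifting coefficient of a facet.

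## 1. Introduction

Mixed-integer programmes with fixed charges tend to have weak continuous relaxations, and solvers rely on cutting planes to handle them. The best known of these are the *flow cover* inequalities [10]. Gu et al. [6] showed that they can be lifted exactly, quickly, and independently of the lifting order.

Letchford and Souli [8] studied a model in which a charge belongs to a *set* of variables. One is given distinct non-empty sets $S_1,\dots,S_m$ covering $\{1,\dots,n\}$ and positive capacities $u_1,\dots,u_m$. The polytope of interest is $P=\operatorname{conv}X$, where
$$X=\Big\{(x,y)\in\mathbb R^n_+\times\{0,1\}^m:\ \sum_{j\in S_i}x_j\le u_iy_i\ \ (i=1,\dots,m)\Big\}.$$
Their main result, for nested sets, is a family of sequentially lifted inequalities that generalises the *simple* flow cover inequalities. They verified the facet property on examples and left several questions open.

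For nested sets, we strengthen that result in two ways.

* We describe all facets of $P$ that meet the face $y=\mathbf 1$. Apart from bounds, each is a sequentially lifted inequality, computable in linear time. We give a necessary and sufficient facet condition (Theorems 1 and 2).
* We lift these inequalities further, with respect to any pairwise disjoint sets outside their support. This lifting is sequence independent and turns facets into facets (Theorems 3 and 4). If the first lifting takes descendants before ancestors, the second needs $O(m\log m)$ time per set (Theorem 5). The resulting family implies all flow cover inequalities of the fixed-charge polytope, together with their liftings.

For general sets, we answer the questions of [8] on the complexity of lifting and on fractional coefficients.

Section 2 reviews the literature, Section 3 treats the nested case, and Section 4 treats the general case. We write $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$, $x(T)=\sum_{j\in T}x_j$, $S(Z)=\bigcup_{k\in Z}S_k$ and $z^+=\max\{z,0\}$. We also set
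$$Q=\{x\in\mathbb R^n_+:x(S_i)\le u_i\ (i\in M)\},\qquad \phi(T)=\max\{x(T):x\in Q\}.$$
Note that $P$ is full-dimensional.

## 2. Literature review

### 2.1. Valid inequalities for fixed-charge problems

The *fixed-charge polytope* [10] is the convex hull of the pairs $(x,y)\in\mathbb R^n_+\times\{0,1\}^n$ with $x(N)\le d$ and $x_j\le u_jy_j$, where we may assume $u_j\le d$. If $\lambda=u(C)-d>0$, the simple flow cover inequality
$$x(C)\le d-\sum_{j\in C}(u_j-\lambda)^+(1-y_j)\tag{1}$$
is valid. The other flow cover inequalities in [10] add terms $\alpha_jx_j-\eta_jy_j$, for $j\notin C$, to its left-hand side. The best such terms were found in [6].

Wolsey [16] extended flow covers to networks by means of submodularity, and Atamtürk et al. [3] made his inequalities explicit on paths. Single-node sets with more general variable upper bounds are studied in [2,13].

### 2.2. Lifting

In *sequential* lifting [14], fixed variables are released one at a time, and each receives the best valid coefficient. The standard way to show that the order is irrelevant is to prove that the lifting function is superadditive [1,7,15]. With several constraints, this function is multi-dimensional, and one usually resorts to a superadditive approximation (e.g., [17]).

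Sequential lifting of knapsack covers is $\mathcal{NP}$-hard [4]. For a different polytope, Niu et al. [9] recently used laminar families to show that all facets arise by sequential lifting.

### 2.3. Fixed charges on sets

Letchford and Souli [8] showed that optimising over $P$ is $\mathcal{NP}$-hard even for nested sets. They considered inequalities of the form
$$x(T)\le\phi(T)-\sum_{k\in M}\beta_k(1-y_k),\tag{2}$$
where $\phi(T)$ is one of the capacities. For nested sets, they gave an $O(m(m+n))$ lifting procedure and asked whether some facet of the form (2) cannot be obtained sequentially. For general sets, they left open the complexity of lifting, the characterisation of facets, and the existence of facets with fractional coefficients when $u$ is integral.

Their lifting formula [8, Eq. (9)] needs a correction for some orders. In their Example 2, the order $5,4,1,2$ gives coefficients $7,7,3,3$, and these cut off the origin. The inequalities listed in that example are correct. Theorem 1 below covers every order.

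## 3. The nested case

In this section, any two sets are either disjoint or comparable. Section 3.1 fixes notation. Sections 3.2 and 3.3 deal with the inequalities (2). Section 3.4 proves sequence independence, Section 3.5 derives the new facets, and Section 3.6 shows how to compute them.

### 3.1. Notation and terminology

As in [8], we assume $S_m=N$. We also assume $u_k\le u_i$ whenever $S_k\subset S_i$, which can be arranged without changing $X$.

If $S_k\subset S_i$, then $k$ is a *descendant* of $i$, and $i$ is an *ancestor* of $k$. Let $\chi(i)$ be the set of children of $i$, and let $D(i)$ consist of $i$ and its descendants. Let $\rho(i)=S_i\setminus S(\chi(i))$. Attaching each $j\in\rho(i)$ to $i$ as a leaf gives a tree with root $m$. An *antichain* is a set of indices whose sets are pairwise disjoint. An index $i$ is *open* if $y_i=1$ and *closed* otherwise.

We use three standard facts about polymatroids and flows; see [5] and [12, Chs. 10 and 44].

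* **(F1)** $\phi$ is non-decreasing and submodular. Also, $\phi(T)$ is the least total capacity of a subfamily covering $T$.
* **(F2)** Any point of $Q$ supported on $T$ can be increased, coordinatewise, to one supported on $T$ with $x(T)=\phi(T)$.
* **(F3)** Let $r_0,\dots,r_q$ be non-decreasing submodular functions with $r_k(\emptyset)=0$. If $x\ge0$ and $x(T)\le\sum_kr_k(T)$ for all $T$, then $x=\sum_kx^k$, where $x^k\ge0$ and $x^k(T)\le r_k(T)$ for all $T$.

Facts (F1) and (F2) hold for any non-negative capacities on a nested family.

Fix a non-empty $T\subseteq N$, and let $a_i=\phi(T\cap S_i)$. Then
$$a_i=\min\{u_i,b_i\},\quad\text{where}\quad b_i=\begin{cases}\infty&\text{if }T\cap\rho(i)\ne\emptyset,\\ a(\chi(i))&\text{otherwise.}\end{cases}\tag{3}$$
Define the *excess* $\lambda_i=b_i-a_i$ and the *spare capacity* $s_i=u_i-a_i$. At most one of them is positive. We call $S_i$ *saturated* if $s_i=0$. Let $\Lambda_i$ be the total excess of the ancestors of $i$.

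By (3), a decrease of $d$ at a child of $i$ causes a decrease of $(d-\lambda_i)^+$ at $i$. Hence
$$\phi(T)-\phi(T\setminus C)=\big(a_i-\phi((T\cap S_i)\setminus C)-\Lambda_i\big)^+\qquad(C\subseteq S_i).\tag{4}$$

Finally, define
$$H(Z)=\phi(T)-\phi(T\setminus S(Z)),\qquad h_i=H(\{i\})=(a_i-\Lambda_i)^+,\qquad\gamma_i=h_i-h(\chi(i)).$$
By (F1), $H$ is supermodular on the subsets of any antichain. In particular, $H(Z)\ge h(Z)$ for every antichain $Z$. It follows that $\gamma\ge0$. Moreover, $\gamma(D(i))=h_i$ and $h_m=\phi(T)$.

### 3.2. The seed inequalities

Given an ordering of $M$, let $\pi(i)$ be the earliest among $i$ and its ancestors.

**Theorem 1.** *Lifting $x(T)\le\phi(T)$ sequentially from the face $y=\mathbf 1$, in the given order, yields*
$$x(T)\le\sum_{i\in M}\gamma_i\,y_{\pi(i)}.\tag{5}$$
*This is (2) with $\beta_k=\sum_{i:\pi(i)=k}\gamma_i$, and it can be computed in $O(m+n)$ time.*

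**Proof.** The two forms agree because $\gamma(M)=\phi(T)$. If $\pi(k)\in D(i)$, then $k\in D(i)$, and the converse holds when $\pi(i)=i$. Thus $\beta(D(i))\le h_i$ for all $i$, and
$$\beta_i>0\ \Longrightarrow\ \pi(i)=i\ \Longrightarrow\ \beta(D(i))=h_i.\tag{6}$$

Take $(x,y)\in X$, and let $Z$ be the antichain of maximal closed indices. Then $x(T)\le\phi(T)-H(Z)\le\phi(T)-h(Z)$, whereas $\sum_k\beta_k(1-y_k)\le h(Z)$. So (5) is valid.

Now take $k\in M$ and let $i=\pi(k)$, so that $\pi(i)=i$. Close exactly those members of $D(i)$ that come no later than $k$. These include $k$ and, by (6), every member of $D(i)$ with a positive coefficient. Choose $x\in Q$ supported on $T\setminus S_i$ with $x(T)=\phi(T)-h_i$. This point is tight, has $y_k=0$, and has all later indices open. Hence $\beta_k$ is the exact lifting coefficient.

All the quantities involved are obtained in a constant number of passes through the tree. □

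We call (5) a *seed* inequality. An ordering is *bottom-up* if descendants precede their ancestors, in which case $\beta=\gamma$. As noted in [8], only these orderings matter when the optimality cuts $y_k\le y_i$, for $k\in\chi(i)$, are present.

**Example 1.** Let $n=5$, $S_i=\{i\}$ for $i\le5$, $S_6=\{1,2,4\}$, $S_7=N$ and $u=(4,4,4,7,10,7,10)$. For $T=\{1,2,3\}$, we have $\lambda_6=\lambda_7=1$. The bottom-up seed is
$$x_1+x_2+x_3\le2y_1+2y_2+3y_3+2y_6+y_7.\qquad\square$$

### 3.3. The facets that meet the face $y=\mathbf 1$

The seeds describe $P$ completely near this face.

**Proposition 1.** *Suppose that $x\ge0$ and $y\in[0,1]^m$ satisfy all seed inequalities. If $\sum_i(1-y_i)\le1$, or if the sets form a chain, then $(x,y)\in P$.*

**Proof.** Let $\hat y_i$ be the least $y$-value among $i$ and its ancestors. Put $\theta_m=1-\hat y_m$, and $\theta_k=\hat y_i-\hat y_k$ for $k\in\chi(i)$. Then $0\le\theta_k\le1-y_k$, and $1-\hat y_i=\sum_{k:i\in D(k)}\theta_k$. Under either hypothesis, $\theta_0:=1-\sum_{k\in M}\theta_k\ge0$.

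Order $M$ by non-decreasing $y$-value. For every $T$, the corresponding seed reads
$$x(T)\le\sum_i\gamma_i\hat y_i=\phi(T)-\sum_{k\in M}\theta_kh_k=\theta_0\phi(T)+\sum_{k\in M}\theta_k\phi(T\setminus S_k).$$
By (F3), $x=\sum_{k=0}^m\theta_kx^k$, where $x^k\in Q$ and, for $k\ge1$, $x^k$ vanishes on $S_k$. Let $y^0=\mathbf 1$, and let $y^k$ close exactly $D(k)$. Then $(x,\hat y)=\sum_k\theta_k(x^k,y^k)\in P$. Since $\hat y\le y\le\mathbf 1$, we have $(x,y)\in P$. □

**Theorem 2.** *Every facet of $P$ that meets the face $y=\mathbf 1$ is defined by a bound $x_j\ge0$, a bound $y_i\le1$, or a seed inequality. A seed defines a facet if and only if:*

*(a) $T\subseteq S_i$ for some $i$ with $\lambda_i>0$; and*

*(b) whenever $j\notin T$ lies in a saturated set, and $S_i$ is the smallest such set, $i$ has a descendant $k$ with $\beta_k>0$ and $j\notin S_k$.*

**Proof.** A facet that meets $y=\mathbf 1$ has relative interior points with $\sum_i(1-y_i)<1$. The first statement therefore follows from Proposition 1.

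*Necessity of (a).* The maximal sets with positive excess partition $T$ into non-empty parts $T_1,\dots,T_r$. Any index outside their subtrees has $b_i\le u_i$, and this remains true when $T$ is replaced by a subset. By (3), $\phi(T')=\sum_e\phi(T'\cap T_e)$ for all $T'\subseteq T$. So the seed for $T$ is the sum of the seeds for $T_1,\dots,T_r$. If (a) fails, then $r\ge2$ and it is not a facet.

*Necessity of (b).* Suppose (b) fails for $j$ and $i$, and take a point of $X$ with $x_j>0$. The closed members of $D(i)$ do not contain $j$, so their coefficients are zero. Open them, and set $x$ to zero outside $T$. The slack of the seed is unchanged.

Now $x(S_i)<u_i=a_i$, and all ancestors of $i$ are open and below capacity. By (F2), $x(T\cap S_i)$ can be increased, so the slack was positive. Hence all tight points have $x_j=0$, and the seed is not a facet.

*Sufficiency.* Take $i$ as in (a). Since $b_i>u_i$, some vector supported on $T$ satisfies the constraints of the descendants of $i$ and has total greater than $u_i$. Perturb it to be positive on $T$, and scale it down to total $u_i=\phi(T)$. It now satisfies those constraints strictly. This gives $|T|$ affinely independent tight points with $y=\mathbf 1$.

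The proof of Theorem 1 gives $m$ further tight points, whose vectors $\mathbf 1-y$ form a non-singular triangular matrix. All points so far have $x$ supported on $T$. It remains to find, for each $j\notin T$, a tight point with $x_j>0$ and $x$ supported on $T\cup\{j\}$.

If $j$ lies in no saturated set, take any of the first $|T|$ points and increase $x_j$ slightly. Otherwise, take $i$ and $k$ as in (b), close exactly $D(k)$, and maximise $x(T)$ with $x$ supported on $T\setminus S_k$. This point is tight by (6). The sets containing $j$ are all open. Those strictly inside $S_i$ are unsaturated. Every other such set $S_{i'}$ contains $S_k$, so submodularity gives $x(S_{i'})\le a_{i'}-h_k<u_{i'}$. Thus $x_j$ can again be increased. □

Every facet of the form (2) meets $y=\mathbf 1$. Hence, in the nested case, all such facets are obtained by sequential lifting.

### 3.4. Sequence-independent lifting

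Fix any seed, and write its slack as
$$\sigma(x,y)=\phi(T)-x(T)-\sum_{k}\beta_k(1-y_k).$$
Let $L$ be an antichain with $S(L)\cap T=\emptyset$. For $\ell\in L$, the *block* of $\ell$ consists of the variables $x_j$ with $j\in S_\ell$ and $y_k$ with $k\in D(\ell)$. By (6), these variables do not appear in $\sigma$. We regard them as fixed at zero and lift them.

The lifting function of a single block is
$$f_\ell(t)=\min\{\sigma(x,y):(x,y)\in X,\ x(S_\ell)=t\}\qquad(0\le t\le\phi(S_\ell)).$$
A minimiser can be chosen with all ancestors of $\ell$ open and all other blocks zero. Its block $\ell$ can then be replaced by the corresponding block of any point of $X$ with $x(S_\ell)=t$. We refer to this as *substitution*. The function $f_\ell$ is non-decreasing, and $f_\ell(0)=0$. As a minimum of finitely many parametric LP values, it is continuous and piecewise linear.

The joint lifting function of several blocks need not be superadditive, so the usual argument is not available.

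**Example 2.** Let $n=4$, $S_i=\{i\}$ for $i\le4$, $S_5=\{1,3\}$, $S_6=\{2,4\}$ and $S_7=N$. Let $u_7=19$, and let all other capacities be $10$. Consider the seed $x_1+x_2\le9y_1+9y_2+y_7$.

Suppose $x_3=x_4=t\in(0,2]$. The least slack is $2t$, $t$ or $1$, according as two, one or none of the indices $1,2$ are open. So the joint lifting function equals $1$ at both $(1,1)$ and $(2,2)$. □

Nevertheless, the blocks can be lifted independently.

**Theorem 3.** *For every seed, every such $L$, and every $(x,y)\in X$,*
$$\sigma(x,y)\ \ge\ \sum_{\ell\in L}f_\ell\big(x(S_\ell)\big).$$

**Proof.** Put $t_\ell=x(S_\ell)$. We may assume that $L\neq\emptyset$, that all $t_\ell$ are positive, and that $x$ vanishes outside $T\cup S(L)$.

Let $Z$ consist of the maximal members of $\{k:y_k=0,\ \beta_k>0\}$. By (6), each $k\in Z$ has $\beta(D(k))=h_k>0$. Therefore
$$\sigma(x,y)\ge\phi(T)-x(T)-h(Z).\tag{7}$$
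Each $S_k$ with $k\in Z$ meets $T$ and has $x(S_k)=0$. So $S(Z)$ and $S(L)$ are disjoint.

For $p\in\mathbb R^n_+$ and $A\subseteq Z$, define
$$w(A,p)=h(A)+\min_{U\subseteq A}\big\{p(S(U))-H(U)\big\},\qquad\omega(p)=\max_{A\subseteq Z}w(A,p).$$
We say that $p$ *touches* $k\in Z$ if $p(S_k)>0$. The plan is to exchange each load $t_\ell$ for a vector $p^\ell$ on $T$, in such a way that these vectors overlap very little.

*Step 1: exchange.* We construct vectors $\bar x\in Q$ and $p^\ell\ge0$, all supported on $T$, with the following properties:

1. $\bar x=x+\sum_\ell p^\ell$ on $T$;
2. $t_\ell-p^\ell(S_i)\le s_i$ for every $\ell\in L$ and every ancestor $i$ of $\ell$;
3. the bipartite graph that joins $\ell\in L$ to $k\in Z$ when $p^\ell$ touches $k$ is a forest.

Start with $\bar x$ equal to $x$ on $T$ and zero elsewhere, and visit $M$ bottom-up. On reaching $i$, we have $\bar x(S_i)\le x(S_i)\le u_i$, and the constraints of the descendants of $i$ hold. So the restriction of $\bar x$ to $S_i$ lies in $Q$. Using (F2), increase it on $T\cap S_i$ until $\bar x(S_i)=\min\{a_i,x(S_i)\}$. At the end, we have
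$$\bar x\in Q,\qquad\bar x(N)\le x(N),\qquad\bar x(S_i)\ge\min\{a_i,x(S_i)\}\quad(i\in M).$$

Next, shrink the subtree of each member of $L\cup Z$ to a single node. Send $x(S_i)-\bar x(S_i)$ units from each remaining node $i\ne m$ to its parent, and $x_j-\bar x_j$ units from each remaining leaf $j$ to its parent. Negative amounts travel downwards. The sources of this flow are the nodes $\ell\in L$, with supplies $t_\ell$. The sinks are the nodes $k\in Z$, the leaves in $T\setminus S(Z)$, and the root. Their demands are $\bar x(S_k)$, $\bar x_j-x_j$ and $x(N)-\bar x(N)$, respectively.

Decompose the flow into as few source–sink paths as possible, each following the direction of the flow. The source–sink pairs that are used form a forest. Indeed, given a cycle of pairs, we could alternately increase and decrease their path flows until one vanished. This preserves the supplies and demands, and in a tree these determine the edge flows.

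For $j\in T\setminus S(Z)$, let $p^\ell_j$ be the amount sent from $\ell$ to $j$. Spread the amount sent from $\ell$ to $k\in Z$ over $S_k$, in proportion to $\bar x$. Properties 1 and 3 follow.

For an ancestor $i$ of $\ell$, the amount $t_\ell-p^\ell(S_i)$ passes from $i$ to its parent, or is absorbed at the root if $i=m$. It is therefore at most
$$\big(x(S_i)-\bar x(S_i)\big)^+\le\big(x(S_i)-a_i\big)^+\le s_i.$$
This is Property 2.

*Step 2: one block.* We claim that
$$f_\ell(t_\ell)\le p^\ell(T)-\omega(p^\ell).\tag{8}$$
Fix $A\subseteq Z$, and temporarily lower $u_k$ to $p^\ell(S_k)$ for each $k\in A$. The vector $p^\ell$ remains feasible. Apply (F1) and (F2) to the modified system. They give $q\ge p^\ell$, feasible for that system and supported on $T$, with
$$q(T)\ge\min_{U\subseteq A}\big\{p^\ell(S(U))+\phi(T\setminus S(U))\big\}=\phi(T)+w(A,p^\ell)-h(A).$$
Here $U$ stands for the members of $A$ used by a minimum cover of $T$. Note that $q=p^\ell$ on $S(A)$.

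Let $x'$ equal $q-p^\ell$ on $T$, equal $x$ on $S_\ell$, and vanish elsewhere. Let $y'$ close exactly $\bigcup_{k\in A}D(k)$. For an ancestor $i$ of $\ell$, Property 2 gives $x'(S_i)\le a_i-p^\ell(S_i)+t_\ell\le u_i$. The other constraints are inherited from $q$ or $x$. So $(x',y')\in X$, and
$$f_\ell(t_\ell)\le\sigma(x',y')=\phi(T)-q(T)+p^\ell(T)-h(A)\le p^\ell(T)-w(A,p^\ell).$$
This proves (8).

*Step 3: splitting.* We claim that, if at most one index is touched by both $p'$ and $p''$, then
$$\omega(p'+p'')\le\omega(p')+\omega(p'').\tag{9}$$
Fix $A\subseteq Z$. Let $A'$ consist of the members of $A$ touched by $p'$. Let $A''$ consist of the other members of $A$, together with the commonly touched index $k$, if it exists and lies in $A$. Let $U'$ and $U''$ attain the minima in $w(A',p')$ and $w(A'',p'')$.

If $A'\cap A''=\{k\}$, make the following adjustment. If $k\notin U'$, delete $k$ from $A''$ and choose $U''$ afresh. Otherwise, if $k\notin U''$, delete $k$ from $A'$ and choose $U'$ afresh.

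Put $U=U'\cup U''$. We now have $A'\cup A''=A$ and $A'\cap A''=U'\cap U''$, and this intersection has at most one element. Moreover, $k$ lies in both or neither of $U'$ and $U''$. Hence
$$p'(S(U'))+p''(S(U''))=(p'+p'')(S(U)),\qquad h(A')+h(A'')=h(A)+H(U'\cap U'').$$
Supermodularity gives $H(U')+H(U'')\le H(U)+H(U'\cap U'')$. Therefore
$$w(A',p')+w(A'',p'')\ge h(A)+(p'+p'')(S(U))-H(U)\ge w(A,p'+p''),$$
which proves (9).

*Step 4: conclusion.* In the forest of Step 1, some $\ell\in L$ shares at most one neighbour with the other members of $L$. To see this, delete the members of $Z$ of degree at most one, and take a vertex of degree at most one in what remains. The same holds for every non-empty subset of $L$. With $p=\sum_\ell p^\ell$, repeated use of (9) therefore gives $\omega(p)\le\sum_\ell\omega(p^\ell)$.

Since $\bar x\in Q$ and $\bar x=p$ on $S(Z)$, every $U\subseteq Z$ satisfies
$$x(T)+p(T)=\bar x(T)\le p(S(U))+\phi(T\setminus S(U)).$$
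Take $U$ to attain the minimum in $w(Z,p)$. Using (7) and then (8), we obtain
$$\sigma(x,y)\ge p(T)-w(Z,p)\ge\sum_\ell\big(p^\ell(T)-\omega(p^\ell)\big)\ge\sum_\ell f_\ell(t_\ell).\qquad\square$$

**Corollary 1.** *For each $\ell\in L$, let $g_\ell$ be a linear function of the block of $\ell$. Then $\sum_\ell g_\ell\le\sigma$ is valid for $P$ if and only if each inequality $g_\ell\le\sigma$ is valid.*

**Proof.** By substitution, either statement implies that $g_\ell\le f_\ell(x(S_\ell))$ on $X$ for all $\ell$. By Theorem 3, this condition implies both statements. □

### 3.5. The new inequalities

For each $\ell\in L$, choose an affine piece $\alpha_\ell t-\eta_\ell$ of the lower convex envelope of $f_\ell$. By Theorem 3, the following inequality is valid:
$$x(T)+\sum_{\ell\in L}\big(\alpha_\ell\,x(S_\ell)-\eta_\ell\,y_\ell\big)\le\sum_{i\in M}\gamma_i\,y_{\pi(i)}.\tag{10}$$

**Theorem 4.** *Fix a seed and an antichain $L$ with $S(L)\cap T=\emptyset$.*

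*(i) If the seed defines a facet of $P$, then so does (10), for every choice of pieces.*

*(ii) Any valid inequality of the form (10), with arbitrary real $\alpha_\ell$ and $\eta_\ell$, is implied by those that use pieces and by $0\le x(S_\ell)\le\phi(S_\ell)y_\ell$ for $\ell\in L$.*

*(iii) If no member of $L$ has a descendant, every facet-defining inequality $\sum_\ell g_\ell\le\sigma$, with $g_\ell$ as in Corollary 1, is of the form (10) for some choice of pieces.*

**Proof.** (i) Consider a linear equation satisfied by all points of $X$ that are tight for (10). Setting all blocks to zero in a tight point of the seed gives such a point. Since the seed defines a facet, these points span the hyperplane $\sigma=0$ in the subspace where the blocks vanish. After subtracting a multiple of (10), the equation therefore takes the form $c^\top x+e^\top y=0$ and involves only block variables.

Fix $\ell$, and keep the other blocks at zero. A tight point with $x(S_\ell)=0$ and $y_\ell=0$ remains tight when a descendant $k$ of $\ell$ is opened. So $e_k=0$.

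The seed has a tight point with $x(S_\ell)>0$, so $f_\ell$ vanishes near zero. Consequently, the chosen piece meets $f_\ell$ at two points with $0<t_1<t_2\le\phi(S_\ell)$. By substitution, every $x\in Q$ supported on $S_\ell$, with total $t_1$ or $t_2$, occurs as the block of a tight point with $y_\ell=1$.

The slice with total $t_1$ has dimension $|S_\ell|-1$, so $c$ has a constant value $\bar c$ on $S_\ell$. Then $\bar ct_1+e_\ell=\bar ct_2+e_\ell=0$, which gives $\bar c=e_\ell=0$. Hence the original equation is a multiple of (10).

(ii) By substitution, $\alpha_\ell t-\eta_\ell\le f_\ell(t)$ on $[0,\phi(S_\ell)]$. So this line lies below the envelope. When $0\le t\le\phi(S_\ell)y_\ell$, it follows that $\alpha_\ell t-\eta_\ell y_\ell$ is at most the largest of the corresponding expressions for the pieces. Choose a maximising piece for each $\ell$.

(iii) Let $\alpha_\ell$ be the largest $x$-coefficient in $g_\ell$, and let $-\eta_\ell$ be the coefficient of $y_\ell$. Placing the whole load on a variable with coefficient $\alpha_\ell$ shows that $\alpha_\ell t-\eta_\ell\le f_\ell(t)$. Thus the inequality is implied by $x\ge0$ and an inequality covered by (ii). Since it defines a facet, it is a positive multiple of one of the inequalities that imply it. Its coefficients on $T$ force it to be (10) for some choice of pieces. □

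### 3.6. Computing the lifting functions

We now assume that the seed is bottom-up. Put $i_0=\ell$, and let $i_1,\dots,i_q=m$ be the ancestors of $\ell$, in increasing order of inclusion. Let $B_r=\chi(i_r)\setminus\{i_{r-1}\}$ and $\mu=\Lambda_\ell$.

If $0<\mu<\infty$, let $i_e$ be the first saturated ancestor. Start with an empty list of numbers, and do the following for $r=e,e-1,\dots,1$:

1. While the sum of the list exceeds $s_{i_r}+\mu$, decrease its smallest entry, deleting that entry if it reaches zero.
2. Insert $a_k$ for every $k\in B_r$ with $a_k>\mu$.

Let $W_v$ be the sum of the $v$ largest entries of the final list, or the sum of all entries if there are fewer than $v$.

**Theorem 5.** *Suppose the seed is bottom-up. If $\mu=0$, then $f_\ell(t)=0$. If $\mu=\infty$, then $f_\ell(t)=t$. Otherwise,*
$$f_\ell(t)=\min_{v\in\mathbb Z_+}\max\big\{(v-1)\mu,\ t-W_v+v\mu\big\}.\tag{11}$$
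*The inequality (10) can be computed in $O(m+n+|L|\,m\log m)$ time.*

**Proof.** Let $t>0$, so that $i_0,\dots,i_q$ are open. We may take all of $D(\ell)$ to be open.

Consider a feasible point and an index $k\in\bigcup_rB_r$. Put $g=\sum_{k'\in D(k)}\gamma_{k'}(1-y_{k'})$. If $g=0$, we can open all of $D(k)$ without changing the slack. If $g>0$, let $C$ be the union of the closed sets in $D(k)$. Validity of the seed gives $g\le\phi(T)-\phi(T\setminus C)$, and so (4) gives $x(T\cap S_k)+g\le h_k$. Closing all of $D(k)$, and setting $x$ to zero on $S_k$, then does not increase the slack.

It is therefore enough to choose a set $A\subseteq\bigcup_rB_r$ of indices with $h_k>0$, close their subtrees, and open everything else. If $\mu=0$, then $h_k=a_k$ for $k\in\bigcup_rB_r$, and these values sum to $\phi(T)$. Closing all those with $h_k>0$ gives slack zero. So assume $\mu>0$, and let $i_e$ be the first saturated ancestor.

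Given $A$, consider vectors in $Q$ that are supported on $(T\setminus S(A))\cup S_\ell$ and have $x(S_\ell)\le t$. Write the largest value of $x(S_{i_r})$ as $a_{i_r}-d_r$. By (F2), it can be attained with $x(S_\ell)=t$. As in (3),
$$d_0=-t,\qquad d_r=\max\big\{-s_{i_r},\ d_{r-1}+a(A\cap B_r)-\lambda_{i_r}\big\}.\tag{12}$$
The least slack for this $A$ is $t+d_q-h(A)$.

Let $A^*=A\cap\bigcup_{r>e}B_r$. Note that $d_e\ge0$, and that $d_e$ does not depend on $A^*$. Continuing (12) from $d_e=0$ would give $d_q=H(A^*)$. By monotonicity, $d_q\ge H(A^*)\ge h(A^*)$. Also, (12) gives $d_q\ge d_e+a(A^*)-\Lambda_{i_e}$. Hence
$$d_q-h(A^*)\ge(d_e-\Lambda_{i_e})^+,$$
with equality when $A^*=\emptyset$. We may therefore assume $A^*=\emptyset$.

Since $\lambda_{i_r}=0$ for $r<e$, every remaining candidate $k$ has $h_k=a_k-\mu>0$. If $\mu=\infty$, there are no candidates, and $A=\emptyset$ gives slack $t$. Otherwise, put $A_r=A\cap(B_1\cup\dots\cup B_r)$. Unwinding (12) gives
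$$d_q=\max\Big\{0,\ a(A)-t-\mu,\ \max_{1\le r<e}\big(a(A\setminus A_r)-s_{i_r}-\mu\big)\Big\}.$$
So the slack equals $\max\{(|A|-1)\mu,\ t-R(A)+|A|\mu\}$, where
$$R(A)=\min\Big\{a(A),\ \min_{1\le r<e}\big(a(A_r)+s_{i_r}+\mu\big)\Big\}.$$

Now $R(A)=R_1$, where $R_{e+1}=0$ and $R_r=a(A\cap B_r)+\min\{s_{i_r}+\mu,R_{r+1}\}$. By downward induction on $r$, the maximum of $R_r$ over $|A|\le v$ is the sum of the $v$ largest entries after round $r$. Indeed, step 1 truncates each such sum at $s_{i_r}+\mu$, and step 2 divides the $v$ choices optimally between $B_r$ and the earlier rounds. Thus $W_v=\max_{|A|\le v}R(A)$, and (11) follows.

With a heap, the list takes $O(m\log m)$ time to build and sort. The breakpoints of (11) are among the values $W_v-\mu$ and $W_v$, and the envelope is found from them in $O(m)$ time. □

**Example 1 (cont.).** The seed satisfies conditions (a) and (b). Take $L=\{4,5\}$. For $\ell=4$, we have $\mu=2$ and the list $(4,4)$. The envelope has the pieces $0$, $t/2-1$ and $t-4$. For $\ell=5$, we have $\mu=1$ and the list $(7,4)$. The pieces are $0$ and $t/4-3/2$. We obtain six facets, including
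$$x_1+x_2+x_3+\tfrac12x_4+\tfrac14x_5\le2y_1+2y_2+3y_3+y_4+\tfrac32y_5+2y_6+y_7.\qquad\square$$

To recover the classical case, take $n\ge2$, $S_j=\{j\}$ for $j\in N$, $m=n+1$, $u_m=d$, $T=C$ and $L=N\setminus C$. The fixed-charge polytope is the face $y_m=1$ of $P$. On this face, the bottom-up seed is (1), and (11) is the lifting function of [6]. By Theorem 4(ii), the inequalities (10) and the variable bounds imply every valid lifting of (1) with respect to the pairs $(x_j,y_j)$, $j\notin C$. In particular, they imply all the flow cover inequalities of [10].

## 4. The general case

We now drop the assumption that the sets are nested. If the indices in $K$ have already been lifted, the next coefficient in (2) is
$$\beta_k=\min_{Z\subseteq K}\big\{H(Z\cup\{k\})-\beta(Z)\big\}.\tag{13}$$
If $x(N)\le\phi(N)$ defines a facet of $Q$, then sequential lifting produces a facet of $P$ [14].

Lifting is already hard when the family is the union of two nested families. Recall that $D^p$ is the class of intersections of a language in $\mathcal{NP}$ with a language in co-$\mathcal{NP}$.

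**Proposition 2.** *Computing a sequential lifting coefficient is strongly $\mathcal{NP}$-hard, and deciding whether a given inequality (2) defines a facet of $P$ is $D^p$-hard. Both statements hold when the sets form a union of two nested families and $\phi$ is submodular.*

**Proof.** Let $G=(V,E)$ be a non-empty graph without isolated vertices, and let $\alpha(G)$ be its stability number. Create a variable for each vertex $v$ and for each incident vertex–edge pair $(v,e)$.

Partition the variables into *groups* of capacity $2$: the singletons $\{v\}$, and the pairs $\{(v,e),(w,e)\}$ for $e=vw$. Add the sets $V$, $N$ and $C_v=\{v\}\cup\{(v,e):e\ni v\}$, each with capacity $U=2|V|+2|E|-1$. The sets $C_v$ form one nested family, and the remaining sets form another.

The value $\phi(T)$ is the minimum of $U$ and twice the number of groups meeting $T$, so $\phi$ is submodular. Take $T=N$. The inequality $x(N)\le U$ defines a facet of $Q$. If $S(Z)$ contains exactly $c$ groups, then $H(Z)=(2c-1)^+$.

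For $I\subseteq V$, let $e(I)$ be the number of edges inside $I$. If $I\neq\emptyset$, closing the sets $C_v$ with $v\in I$ gives $H=2|I|+2e(I)-1\ge|I|$, with equality for singletons. So, if the sets $C_v$ are lifted first, each receives the coefficient $1$. Lifting $V$ next gives
$$\min_{I\subseteq V}\big\{2|V|+2e(I)-1-|I|\big\}=2|V|-1-\alpha(G).$$
This proves the first statement.

Now lift $N$. The coefficients then sum to $U$, so all later ones are zero. Indexing $y$ by sets, we find that
$$x(N)\le\sum_{v\in V}y_{C_v}+(2|V|-1-k)\,y_V+(2|E|-|V|+k)\,y_N\tag{14}$$
defines a facet when $k=\alpha(G)$, and is invalid when $k<\alpha(G)$. It is also valid for $k=2|V|-1$, which corresponds to lifting $N$ before $V$. For $\alpha(G)<k\le|V|$, it is a proper convex combination of these two valid inequalities, and hence not a facet.

So, for $1\le k\le|V|$, (14) defines a facet if and only if $\alpha(G)=k$. Deciding this equality is $D^p$-complete [11]. □

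Thus, unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, no necessary and sufficient facet condition in the general case can have short certificates. The first statement of Theorem 2 also fails, and the coefficients can be arbitrary positive rationals.

**Proposition 3.** *For all integers $p\ge1$ and $q\ge2$, there is an instance with integral $u$ and a facet of the form (2) with $p/q$ as a coefficient. If $p/q$ is not an integer, this facet cannot be obtained by lifting $x(T)\le\phi(T)$ sequentially.*

**Proof.** Index the variables by $N=\{0,1,\dots,q+1\}$. For $k=1,\dots,q+1$, let $S_k=\{0,k\}$ and $u_k=2p$. Let $S_{q+2}=N\setminus\{0\}$ with capacity $p$, and let $S_{q+3}=N$ with capacity $2p$. Consider
$$x(N)\le\frac pq\sum_{k=1}^{q+1}y_k+\Big(p-\frac pq\Big)y_{q+3}.\tag{15}$$

If $x\ne0$, then $y_{q+3}=1$ and some $k\le q+1$ is open, so the right-hand side is at least $p$. If all such $k$ are open, it equals $2p$. Otherwise, $x_0=0$ and $x(N)\le p$. So (15) is valid.

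Since $x(N)\le2p$ defines a facet of $Q$, there are $|N|$ affinely independent tight points with $y=\mathbf 1$. The following points are also tight:

* for each $k\le q+1$, the point with $x_k=p$ and only $k$, $q+2$ and $q+3$ open;
* the point with $x_0=2p$ and only $q+2$ closed;
* the origin.

Their $m$ vectors $\mathbf 1-y$ are linearly independent, so (15) defines a facet.

Finally, $\phi$ is integer-valued on this instance. By (13), sequential lifting gives only integer coefficients. □

Fractional coefficients can also arise from sequential lifting itself.

**Example 3.** Let $n=4$. Give $S_1=\{1,2\}$, $S_2=\{1,3\}$ and $S_3=\{2,3\}$ capacity $1$, and give $S_4=\{4\}$ and $S_5=N$ capacity $2$. The inequality $x(N)\le2$ defines a facet of $Q$, and $\phi(\{1,2,3\})=3/2$. Lifting $4$ first and $5$ second gives the facet $x(N)\le\frac12y_4+\frac32y_5$. □

One question left open is whether, in the nested case, the functions $f_\ell$ can be evaluated in polynomial time for seeds that are not bottom-up.
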